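# The Sharp Plant-Independent Constant in Nearest-Neighbor Compatibility Constraints for Distributed MPC with Switched Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed model predictive control (DMPC) scheme of Liu and Ozguner, each subsystem keeps the end point of its presumed trajectory and may revise the rest by an amount set by its disagreement with its closest neighbor. This note asks how large that amount can be if subsystems may change their cost functions at any time. We consider disturbance-free constrained linear subsystems on a connected undirected graph. Convergence for all plants and all cost switchings holds exactly when the constant that replaces the original divisor 4 exceeds $2\chi_v/(\chi_v-1)$, where $\chi_v$ is the vector chromatic number of the graph. For the box constraint used in quadratic programming, the threshold is 4 divided by the fractional cut-covering number. The same thresholds govern a linear bound that is much larger near the origin. Two alternating linear-quadratic costs suffice for failure at the threshold, on a plant whose dimension depends on the graph and the horizon. For one fixed planar plant, deciding convergence under all costs is coNP-hard in the graph.

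## I. Introduction

Vehicle formations and other spatially interconnected systems are often controlled with a single exchange of predictions per sampling period. All subsystems then optimize at once, each against outdated plans of its neighbors. Their objectives also change during operation, for instance from keeping formation to saving fuel. Agreeing on each change across the network takes time, so it is useful to know when no agreement is needed.

Compatibility constraints, which limit how far a new plan may depart from the previous one, were introduced by Dunbar and Murray [2] and used for string stability in [3]. A recent scheme [4] selects such limits online and proves constraint satisfaction and a practical decrease of the cost. These stability analyses concern a given cost. For switched costs, stability can be obtained from an average dwell time [5], or from an added constraint that forces a cost or a norm to decrease [6]–[8]. Liu and Ozguner [1] combine compatibility with one network-wide switch from a coupled cost to a decoupled one. Their constraint fixes the terminal state and bounds every other revision of subsystem $i$ by

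$$\frac{\min_{j\in\mathcal N^i}\|x^i_{t-1}-x^j_{t-1}\|^2}{4(N-1)\rho},\tag{1}$$

where $N$ is the horizon and $\rho$ bounds the states. The divisor 4 comes from estimating a cross term in their cost. The constraint does not ask any quantity to decrease.

This note determines what such a constraint guarantees by itself. We replace 4 by a parameter $c$ and the square by a power $p\in[1,2]$. A subsystem can postpone its return to the origin only while it stays far from *all* of its neighbors, which turns stability into a graph coloring problem. Theorems 1 and 2 give the exact plant-independent threshold for $c$. It is set by the vector chromatic number [9] for Euclidean constraints, and by the fractional cut-covering number [10] for box constraints. In particular, (1) tolerates arbitrary cost switching for all plants if and only if the graph has an odd cycle. Theorem 3 shows that, for the linear Euclidean bound, the threshold is asymptotically sharp in $N$ for every controllable plant with enough inputs. Theorem 4 shows that for planar subsystems the question can become 3-colorability.

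The graph parameters and their dual descriptions by edge weights are known [9]–[12], and maximum cuts have long been used to prove hardness of robustness problems [13]. To our knowledge, the connection with compatibility constraints is new, as is the inequality behind it (Lemma 3).

Section II states the model. Section III proves the stability result and its converses. Section IV evaluates the constants, and Section V concludes.

### Notations

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\|x\|_P^2=x^TPx$. $\mathbb Z^+$ is the set of nonnegative integers and $\otimes$ is the Kronecker product. On $\mathbb R^n$, the symbol $|x|$ means $\|x\|$ in the *ball case* and $\sqrt n\,\|x\|_\infty$ in the *box case*. In both cases $\|x\|\le|x|$.

## II. Preliminaries

### A. Spatially Decoupled Systems

Consider $M\ge2$ subsystems

$$x^i_{t+1}=Ax^i_t+Bu^i_t,\qquad x^i_t\in\mathcal X^i\subset\mathbb R^n,\quad u^i_t\in\mathcal U^i\subset\mathbb R^m,\tag{2}$$

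with stacked state $\Psi_t$. They are the vertices of a connected simple undirected graph $\mathcal G=(V,E)$, and $\mathcal N^i$ is the set of neighbors of $i$.

**Definition 1 (Coloring constant).** A *coloring* of dimension $d$ assigns a Euclidean unit vector $y^i\in\mathbb R^d$ to each vertex. In the box case, all entries of $y^i$ must also be $\pm d^{-1/2}$. Let

$$\kappa(\mathcal G)=\max\ \min_{ij\in E}\|y^i-y^j\|^2,$$

where the maximum is over colorings of all dimensions. A maximizer is an *optimal coloring*. We write $\kappa_\circ$ for the ball case and $\kappa_\square$ for the box case.

Both maxima are attained [9], [10]. The vector chromatic number $\chi_v$ is the least $k>1$ for which there are unit vectors with $\langle y^i,y^j\rangle\le-1/(k-1)$ on every edge. The fractional cut-covering number $\mathrm{fcc}$ is the least $d/k$ for which $d$ cuts, repetitions allowed, cover every edge at least $k$ times. Reading each coordinate of a box coloring as a cut, we have

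$$\kappa_\circ=\frac{2\chi_v}{\chi_v-1},\qquad \kappa_\square=\frac4{\mathrm{fcc}}.\tag{3}$$

In both cases $\kappa\le4$. Equality requires opposite colors on every edge, so it holds exactly for bipartite graphs.

### B. Distributed Model Predictive Control

Fix a horizon $N\ge2$. A *plan* of subsystem $i$ at time $t$ is a solution $x^i_{0,t},\dots,x^i_{N,t}$ of (2), constraints included, with $x^i_{0,t}=x^i_t$ and $x^i_{N,t}\in\mathcal X^i_f$. Its first input is applied, so $x^i_{t+1}=x^i_{1,t}$. For $t\ge1$, the presumed trajectory and the revision are

$$\hat x^i_{k,t}=x^i_{k+1,t-1}\ \ (k<N),\qquad \hat x^i_{N,t}=A_Kx^i_{N,t-1},\qquad \Delta^i_{k,t}=x^i_{k,t}-\hat x^i_{k,t},$$

where $A_K=A+BK$. For $c>0$, the compatibility constraint is

$$\Delta^i_{N,t}=0,\qquad |\Delta^i_{k,t}|\le\delta^i_t:=\frac{\min_{j\in\mathcal N^i}\|x^i_{t-1}-x^j_{t-1}\|^p}{c^{p/2}(N-1)\rho^{p-1}}\quad(1\le k<N).\tag{4}$$

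For $p=2$ and $c=4$, the ball case is the constraint of [1, Lemma 3]. The box case is the version used in [1, Theorem 1] to obtain a quadratic program. The decoupled cost of a plan is

$$J=\sum_{k=0}^{N-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_N\|_P^2.\tag{5}$$

**Definition 2 (Run).** A *run* is a sequence of plans of all subsystems, for $t\in\mathbb Z^+$, that satisfies (4) for all $t\ge1$.

Whatever costs are minimized under (4), the result is a run. Conversely, every run arises from time-varying strictly convex quadratic costs, since a plan minimizes the squared distance to itself. Convergence under arbitrary costs therefore means convergence of all runs.

## III. Main Results

### A. DMPC with Arbitrarily Switched Cost Functions

We use the usual terminal conditions, as in [1].

**Assumption 1.**

(a) $(A,B)$ is controllable and $B$ has full column rank. The sets $\mathcal X^i_f\subseteq\mathcal X^i$ and $\mathcal U^i$ are compact convex polyhedra with the origin in their interiors, and $\|x\|\le\rho$ on $\mathcal X^i$.

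(b) $A_K\mathcal X^i_f\subseteq\mathcal X^i_f$ and $K\mathcal X^i_f\subseteq\mathcal U^i$. The weights $P,Q,R\succ0$ satisfy $A_K^TPA_K-P+Q+K^TRK\preceq0$.

In particular, the spectral radius of $A_K$ is less than one.

**Algorithm 1 (DMPC with free cost switching).**

1. At $t=0$, each subsystem selects the plan that minimizes (5).
2. At each $t\ge1$, each subsystem chooses any cost and selects a plan satisfying (4). The plan may be a minimizer or merely feasible.
3. After each selection, the subsystem applies the first input and sends the plan to its neighbors.

**Lemma 1 (Recursive feasibility).** *Under Assumption 1, if step 1 is feasible, then step 2 is always feasible.*

*Proof.* As in [1], shift the previous inputs and append $Kx^i_{N,t-1}$. By Assumption 1(b) this gives a plan, and its revision is zero. ∎

No cost is available as a Lyapunov function, so we build one from the graph. For edge weights $w\ge0$, put

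$$H(w)=\max\Big\{-\sum_{ij\in E}w_{ij}\langle y^i,y^j\rangle:\ y^i\in\mathbb R^n,\ |y^i|\le1\Big\},$$

$$b=\min\Big\{H(w):\ w\ge0,\ \sum_{ij\in E}w_{ij}=1\Big\},\qquad \kappa_*=2+2b.$$

The next lemma is the standard minimax description of (3); compare [10], [12].

**Lemma 2.** *In both cases and for every $n$, $2\le\kappa_*\le\kappa(\mathcal G)$.*

*Proof.* Taking $y=0$ gives $b\ge0$. The expression defining $H$ is affine in each $y^i$. Its maximum is thus attained at extreme points of the unit ball of $|\cdot|$, that is, at a coloring of dimension $n$.

Apply the minimax theorem to the simplex of weights and the compact convex hull of the vectors $(-\langle y^i,y^j\rangle)_{ij\in E}$ of these colorings. It yields finitely many colorings $y_l$ and convex weights $\lambda_l$ with $\sum_l\lambda_l\langle y^i_l,y^j_l\rangle\le-b$ on every edge.

In the ball case, stack the vectors $\sqrt{\lambda_l}\,y^i_l$ over $l$. In the box case, the $\lambda_l$ solve a linear program with rational data, so we may take $\lambda_l=n_l/D$ with integers $n_l,D$. Stack $n_l$ copies of $y^i_l/\sqrt D$ for each $l$. Either construction is a coloring whose squared edge lengths are at least $2+2b$. ∎

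Fix weights $w$ that attain $b$, and define

$$W(\Psi)=\sum_{ij\in E}w_{ij}\max\{|x^i|,|x^j|\}.$$

Colorings have all their vectors on one sphere, whereas the states in a run can have very different sizes. The following inequality covers that situation.

**Lemma 3.** *If $1\le p\le2$ and $\|x^i\|\le\rho$ for all $i$, then*

$$\sum_{ij\in E}w_{ij}\|x^i-x^j\|^p\le\kappa_*^{p/2}\rho^{p-1}W(\Psi).\tag{6}$$

*Proof.* For $S\subseteq V$, let $w_S$ equal $w$ on edges with both ends in $S$, and zero elsewhere. Use a maximizer of $H(w_S)$ on $S$ and a maximizer of $H(w_{V\setminus S})$ on $V\setminus S$. Negating all vectors on $S$ changes only the sign of the contribution of the crossing edges, so that contribution can be made nonnegative. Hence

$$H(w_S)+H(w_{V\setminus S})\le H(w)=b.$$

By homogeneity of $H$ and the definition of $b$, $H(w_{V\setminus S})$ is at least $b$ times the total weight of $w_{V\setminus S}$. Therefore

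$$H(w_S)\le b\sum_{ij\in E:\ \{i,j\}\cap S\ne\emptyset}w_{ij}.\tag{7}$$

Write $x^i=r_iy^i$ with $r_i=|x^i|$ and $|y^i|\le1$. Apply (7) to these $y^i$ and the set $S=\{i:r_i>s\}$, and integrate over $s>0$. An edge lies inside $S$ when $s<\min\{r_i,r_j\}$, and meets $S$ when $s<\max\{r_i,r_j\}$. Thus

$$-\sum_{ij\in E}w_{ij}\min\{r_i,r_j\}\langle y^i,y^j\rangle\le bW(\Psi).$$

Edges with $x^i=x^j=0$ contribute nothing and are omitted. For the others, put

$$r_{ij}=\max\{r_i,r_j\},\qquad q_{ij}=-\langle x^i,x^j\rangle,\qquad D_{ij}=2+2q_{ij}/r_{ij}^2\ge0.$$

The last inequality becomes

$$\sum_{ij}w_{ij}r_{ij}D_{ij}\le\kappa_*W(\Psi).\tag{8}$$

Fix an edge, drop its indices, and let $\sigma=\min\{r,\rho\}$. Both states have Euclidean norm at most $\sigma$, so $q\le\sigma^2\le\sigma r$. Consequently

$$\|x^i-x^j\|^2\le2\sigma^2+2q=\sigma rD-2(r-\sigma)(\sigma-q/r)\le\sigma rD.$$

Since $1\le p\le2$, we also have $(\sigma r)^{p/2}=\sigma^{p-1}\sigma^{1-p/2}r^{p/2}\le\rho^{p-1}r$. The left side of (6) is therefore at most

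$$\rho^{p-1}\sum_{ij}w_{ij}r_{ij}D_{ij}^{p/2}.$$

This is zero if $W(\Psi)=0$. Otherwise, Jensen's inequality with the probability weights $w_{ij}r_{ij}/W(\Psi)$, followed by (8), gives (6). ∎

**Theorem 1.** *Let Assumption 1 hold and $1\le p\le2$. In either case, suppose $c>\kappa(\mathcal G)$, or more generally $c>\kappa_*$. Then there are $C,C'>0$ and $\mu\in(0,1)$, independent of the run, such that:*

*(i) every run satisfies $\|\Psi_t\|\le C\mu^t\eta$, where $\eta=\max_{i,k}\|x^i_{k,0}\|$;*

*(ii) Algorithm 1 satisfies $\|\Psi_t\|\le C'\mu^t\|\Psi_0\|$ from every feasible initial state, under every choice of costs.*

*Proof.* (i) Let $\bar x^i_t=x^i_{t,0}$ for $t\le N$, and $\bar x^i_t=A_K^{t-N}x^i_{N,0}$ for $t\ge N$. The terminal equality in (4) gives $x^i_{N,t}=\bar x^i_{t+N}$. Following the predictions of $x^i_t$ back in time, we obtain

$$x^i_t=\bar x^i_t+\sum_{k=1}^{\min\{N-1,\,t-1\}}\Delta^i_{k,t-k}.$$

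Let $I_t=\{t-N,\dots,t-2\}\cap\mathbb Z^+$. Because (4) takes a minimum over neighbors, every edge $ij$ satisfies

$$|x^i_t|\le|\bar x^i_t|+\frac1{c^{p/2}(N-1)\rho^{p-1}}\sum_{s\in I_t}\|x^i_s-x^j_s\|^p.\tag{9}$$

The same sum appears in the bound for $|x^j_t|$. Take the larger of the two bounds, multiply by $w_{ij}$, and sum over the edges. By Lemma 3,

$$W(\Psi_t)\le W(\bar\Psi_t)+\frac\theta{N-1}\sum_{s\in I_t}W(\Psi_s),\qquad\theta=(\kappa_*/c)^{p/2}<1.\tag{10}$$

Choose $\mu<1$ above the spectral radius of $A_K$ and so close to 1 that $\theta\mu^{-N}<1$. Then $|\bar x^i_t|=O(\eta\mu^t)$, with constants independent of the run. For any nonnegative sequence $a_t$, induction gives

$$a_t\le C_0\mu^t+\frac\theta{N-1}\sum_{s\in I_t}a_s\ \ \forall t\quad\Longrightarrow\quad a_t\le\frac{C_0\mu^t}{1-\theta\mu^{-N}}\ \ \forall t.\tag{11}$$

Hence $W(\Psi_t)=O(\eta\mu^t)$. It follows that $|x^j_t|=O(\eta\mu^t)$ for every end point $j$ of an edge of positive weight.

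Some vertices may meet no such edge. Suppose the estimate holds for $j$, and let $i$ be a neighbor of $j$. By the mean value theorem,

$$\|x^i-x^j\|^p\le\|x^i\|^p+p(2\rho)^{p-1}\|x^j\|\le\rho^{p-1}\big(|x^i|+4|x^j|\big).$$

Insert this in (9). Since $c^{-p/2}\le\theta$, (11) applies to $a_t=|x^i_t|$ with $C_0=O(\eta)$. By connectedness, the estimate reaches every vertex.

(ii) If $x^i_0\in\mathcal X^i_f$, the feedback $K$ shows that the minimum of (5) is at most $\|x^i_0\|_P^2$. Hence $\max_k\|x^i_{k,0}\|=O(\|x^i_0\|)$. If $x^i_0\notin\mathcal X^i_f$, then $\|x^i_0\|$ is bounded away from zero, and the same estimate follows from $\|x^i_{k,0}\|\le\rho$. Thus $\eta=O(\|\Psi_0\|)$, and (i) applies. ∎

**Remark 1.** The condition is not local. One triangle anywhere in a connected network gives $\kappa\le3$, which permits every $c>3$ for all subsystems. The constant $C$ obtained in the proof grows as the estimate is passed along the graph, and we do not claim that it is independent of $M$.

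**Remark 2.** Some restriction on $p$ is needed. Take three scalar integrators on a triangle, with $\mathcal X^i=[-1,1]$, $\mathcal U^i=[-2,2]$, $\rho=1$, $N=4$, $p=8$ and $c=3.03>\kappa$. Let $x^i_t=1$ if $t\equiv i\pmod3$, and $x^i_t=-1$ otherwise. Every third step, subsystem $i$ has $\delta^i_t=2^8/(3c^4)>1$. It can then change its next three planned states from 0 to their prescribed values, so this motion is a run. For $p\in[1,2]$, Theorem 1 shows that taking turns in this way cannot defeat the threshold set by a stationary coloring.

### B. Sharpness of the Constant

At the threshold, failure needs only two costs of the form (5), minimized exactly and switched slowly.

**Theorem 2.** *Fix $\mathcal G$, $N\ge2$, $p\in[1,2]$, the ball or box case, and any $T_0$. There are a plant, constraint sets, an integer $T\ge T_0$, and two input weights $R_0,R_1$ with the following properties.*

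*(i) Assumption 1 holds for both weights, with the same $P,Q,K$ and with $\rho=1$.*

*(ii) Let $0<c\le\kappa(\mathcal G)$. Let all subsystems in Algorithm 1 minimize (5), using $R_0$ and $R_1$ alternately for $T$ steps each. Then, from a suitable initial state, $\|x^i_t\|=1$ and $x^i_t\notin\mathcal X^i_f$ for all $i$ and $t$.*

*Proof.* (i) Let $y^i\in\mathbb R^d$ be an optimal coloring, and let $T\ge\max\{N,T_0\}$ be a power of two. Let $h_0,\dots,h_{2T-1}$ be the normalized columns of a Hadamard matrix, indexed modulo $2T$. They are orthonormal and have entries $\pm(2T)^{-1/2}$. Put $n=m=2Td$ and $e^i_s=h_s\otimes y^i$. In both cases,

$$\|e^i_s\|=|e^i_s|=1,\qquad\|e^i_s-e^j_s\|^2\ge\kappa\quad(ij\in E).\tag{12}$$

For $y\in\mathbb R^d$ and $\ell\in\mathbb Z^+$, define

$$A(h_s\otimes y)=2h_{s+1}\otimes y,$$

$$R_\ell(h_{s+1}\otimes y)=5^{(\ell+2)T-1-s}\,h_{s+1}\otimes y\qquad\big(\ell T\le s<(\ell+2)T\big).$$

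The matrix $R_\ell$ depends only on the parity of $\ell$, and $I\preceq R_\ell\preceq5^{2T-1}I$. Set $B=Q=I$, $K=-A$ and $P=5^{2T}I$. Then $A_K=0$ and $Q+K^TR_\ell K\preceq P$.

For every subsystem, let $\mathcal X$ be the convex hull of all $e^i_s$, the standard basis vectors, and the negatives of the latter. Let $\mathcal X_f=\frac12\mathcal X$ and $\mathcal U=[-3,3]^n$. Assumption 1 holds, and every transition between points of $\mathcal X$ satisfies the input constraint.

(ii) Start from $x^i_0=e^i_0$, and use $\ell=\lfloor t/T\rfloor$ at time $t$. We show by induction that each optimal plan has the form $x^i_{k,t}=a_ke^i_{t+k}$, where the coefficients may depend on $i$ and $t$ and satisfy

$$1=a_0\ge a_1\ge\dots\ge a_N\ge0,\qquad a_k\ge\frac{N-k}{N-1}\quad(1\le k\le N).\tag{13}$$

This forces $a_1=1$, so that $x^i_{t+1}=e^i_{t+1}$, which proves the claim.

Since $u_k=x_{k+1}-Ax_k$, the cost $J$ is a strictly convex function of $x_1,\dots,x_N$. At a plan of the stated form, $u_k=(a_{k+1}-2a_k)e^i_{t+k+1}$. As $T\ge N$, we have $R_\ell u_k=\omega_ku_k$ with $\omega_k=5^{(\ell+2)T-1-t-k}\ge1$, and $\omega_{k-1}=5\omega_k$. For $1\le k<N$, it follows that $\frac12\nabla_{x_k}J=g_ke^i_{t+k}$, where (13) gives

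$$g_k=a_k+5\omega_k(a_k-2a_{k-1})+2\omega_k(2a_k-a_{k+1})\le(1-\omega_k)a_k\le0.$$

By convexity, a feasible plan satisfying (13) is therefore the unique minimizer if both of the following hold:

- every feasible plan $x'$ has $\langle e^i_{t+k},x'_k\rangle\le a_k$ for $1\le k<N$;
- either $x_N$ is fixed by the constraints, or $\nabla_{x_N}J=0$.

At $t=0$, take $a_k=1$ for $k<N$ and $a_N=2\omega_{N-1}/(\omega_{N-1}+5^{2T})\le1/3$. This plan is feasible and satisfies (13). The first condition holds because $\mathcal X$ lies in the unit ball. The second holds by the choice of $a_N$.

At $t\ge1$, the terminal state is fixed at zero. Let $a^-_k$ be the previous coefficients. By (12) and $c\le\kappa$, we have $\delta^i_t\ge1/(N-1)$. Take $a_N=0$ and

$$a_k=\min\{1,\ a^-_{k+1}+\delta^i_t\}\qquad(0\le k<N).$$

These coefficients satisfy (13). The plan is feasible because $|\Delta^i_{k,t}|=a_k-a^-_{k+1}\le\delta^i_t$. Any feasible $x'$ has $\|x'_k\|\le1$ and $\|x'_k-a^-_{k+1}e^i_{t+k}\|\le\delta^i_t$, which gives the first condition. This completes the induction. ∎

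Either cost alone gives convergence, by Lemma 1 and the usual decrease argument. The failure is caused by switching. Combining the two theorems gives the exact threshold.

**Corollary 1.** *Fix $\mathcal G$, $N\ge2$, $p\in[1,2]$, and the ball or box case. Algorithm 1 converges for all data satisfying Assumption 1, all feasible initial states and all costs if and only if $c>\kappa(\mathcal G)$. In particular, the constraint of [1], for which $p=2$ and $c=4$, has this property if and only if $\mathcal G$ contains an odd cycle.*

The bipartite case does not conflict with [1], where the cost switches only once.

**Remark 3.** No other nondecreasing function of the nearest-neighbor distance improves on the linear law. Replace $\delta^i_t$ by $\varphi(\min_j\|x^i_{t-1}-x^j_{t-1}\|)/(N-1)$, with $\varphi$ nondecreasing. Suppose $\varphi(\sqrt\kappa\,\varepsilon)\ge\varepsilon$ for some $\varepsilon\in(0,\rho]$. Take an optimal coloring, integrators $A=B=I_d$, and constraint sets admitting the plans

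$$x^i_{0,t}=\varepsilon y^i,\qquad x^i_{k,t}=\frac{N-k}{N-1}\,\varepsilon y^i\quad(1\le k\le N).\tag{14}$$

Their revisions are $\varepsilon y^i/(N-1)$ for $1\le k<N$, so they form a run with constant nonzero states. If all runs of all plants are to converge, then $\varphi(s)<s/\sqrt\kappa$ on $(0,\sqrt\kappa\rho]$. Theorem 1 with $p=1$ admits every slope below $1/\sqrt\kappa$.

### C. Fixed Plants

The plant in Theorem 2 is built from the graph. For the linear bound and long horizons, almost the same constant is forced by any plant with enough inputs.

**Theorem 3.** *Consider the ball case with $p=1$ under Assumption 1. Suppose $\mathcal G$ has an optimal coloring of dimension at most $m$. There is $N_0$, depending only on $(A,B)$, with the following property. If $N>N_0$ and*

$$c\le\kappa_\circ\Big(\frac{N-N_0}{N-1}\Big)^2,$$

*then there are runs with constant nonzero states and arbitrarily small initial plans. These initial plans need not minimize (5).*

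*Proof.* Call $(z_l)_{l\in\mathbb Z}$ a trajectory if $z_{l+1}-Az_l\in\operatorname{range}B$ for all $l$. Shifts and linear combinations of trajectories are trajectories. Controllability gives $\operatorname{rank}[I-A,\ B]=n$, and $B$ is injective. The steady states therefore form a subspace $\mathcal E$ of dimension $m$.

By controllability, for each $y\in\mathcal E$ there is a trajectory $\xi$, linear in $y$, with $\xi_l=0$ for $l\le0$ and $\xi_l=y$ for $l\ge n$. The trajectory $\phi_l=\xi_l-\xi_{l-1}$ is supported in $\{1,\dots,n\}$ and sums to $y$. Let $C_1$ bound $\sum_l\|\phi_l\|$ over unit vectors $y\in\mathcal E$. Choose $\lambda\in(0,1)$ with $C_1(\lambda^{-n}-1)\le1$, and put

$$N_0=n+1+\frac{2\lambda}{1-\lambda},\qquad f_k=\min\big\{1,\lambda^{\min\{k,\,N-n-k\}}\big\},\qquad v_k=\sum_{l=1}^n(1-f_{k-l})\phi_l.$$

Then $v$ is a trajectory supported in $\{2,\dots,N-1\}$. Its sum is $Ly$, where $L=\sum_k(1-f_k)\ge N-N_0$. Successive values of $f$ have ratio in $[\lambda,\lambda^{-1}]$, so $|f_k-f_{k-l}|\le(\lambda^{-n}-1)f_k$ for $1\le l\le n$. For unit $y$, this gives

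$$\|v_k\|=\Big\|(1-f_k)y+\sum_{l=1}^n(f_k-f_{k-l})\phi_l\Big\|\le1.$$

Place the optimal coloring $y^i$ in $\mathcal E$, and let $v^i$ correspond to $y^i$. At every time, let subsystem $i$ use

$$x^i_{k,t}=\frac\varepsilon L\sum_{l\ge k}v^i_l\qquad(0\le k\le N).$$

This is a trajectory with $x^i_{0,t}=x^i_{1,t}=\varepsilon y^i$ and $x^i_{N,t}=0$. It meets the state and input constraints for small $\varepsilon>0$. Its revisions are $\varepsilon v^i_k/L$, and

$$\frac\varepsilon L\le\frac\varepsilon{N-N_0}\le\frac{\varepsilon\sqrt{\kappa_\circ/c}}{N-1}\le\delta^i_t.$$

Hence (4) holds. ∎

Under these hypotheses, the infimum of the values of $c$ for which all runs converge is $\kappa_\circ-O(1/N)$. The dimension hypothesis holds for all bipartite graphs. If $m\ge2$, it also holds for all 3-colorable graphs containing a triangle.

When the state space may be too small for an optimal coloring, the exact answer becomes computationally hard.

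**Theorem 4.** *Consider the ball case with $n=2$, $c=3$, $N\ge2$ and $p\in[1,2]$. Suppose every edge of $\mathcal G$ lies in a triangle.*

*(i) If $\mathcal G$ is not 3-colorable, all runs converge exponentially, for all data satisfying Assumption 1.*

*(ii) Let $A=B=-K=I_2$ and $\rho=1$. Let every $\mathcal X^i$ be the same equilateral triangle inscribed in the unit circle, with $\mathcal X^i_f=\frac12\mathcal X^i$ and $\mathcal U^i=[-1,1]^2$. If $\mathcal G$ is 3-colorable, some run does not converge.*

*For the fixed data in (ii), deciding from $\mathcal G$ whether all runs converge is therefore coNP-hard.*

*Proof.* (i) Let $\mathcal G$ have $\tau$ triangles. Let $w'_{ij}$ be the number of triangles containing $ij$, divided by $3\tau$. These weights sum to one. For $\|y^i\|\le1$,

$$-\sum_{ij\in E}w'_{ij}\langle y^i,y^j\rangle=\frac1{6\tau}\sum_{\text{triangles }ijl}\Big(\|y^i\|^2+\|y^j\|^2+\|y^l\|^2-\|y^i+y^j+y^l\|^2\Big)\le\frac12.$$

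Equality forces unit vectors that sum to zero on each triangle. Adjacent vectors then differ by a rotation of $\pm2\pi/3$. In the plane and on a connected graph, only three vectors can occur, and they form a proper 3-coloring. If there is no such coloring, compactness gives $H(w')<1/2$. Then $\kappa_*<3$, and Theorem 1 applies.

(ii) Assumption 1 holds with $Q=R=I$ and $P=2I$. Map the three colors to the corners of $\mathcal X^i$, and use (14) with $\varepsilon=1$. Neighbors are at distance $\sqrt3$, so $\delta^i_t=1/(N-1)$ and (4) holds.

Finally, 3-colorability of connected graphs is NP-complete [14]. For each edge, add a new vertex adjacent to both of its ends. This preserves 3-colorability and its failure, and puts every edge in a triangle. ∎

## IV. Numerical Results

The table evaluates (3) from known values of $\chi_v$ and $\mathrm{fcc}$; see [10] for the latter. The entries are closed-form values, and no simulation is involved.

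| Graph | $\kappa_\circ$ | $\kappa_\square$ |
|---|---|---|
| Bipartite (paths, trees, square grids) | $4$ | $4$ |
| Cycle of odd length $M$ | $2+2\cos(\pi/M)$ | $4-4/M$ |
| Petersen graph | $10/3$ | $16/5$ |
| 3-colorable with a triangle | $3$ | $8/3$ |
| Complete, $M$ even | $2M/(M-1)$ | $2M/(M-1)$ |

Goemans–Williamson rounding gives $0.878\,\kappa_\circ\le\kappa_\square\le\kappa_\circ$ for every graph [10]–[12]. Thus, for $p=2$, the critical box is less than 14% wider than the box inscribed in the critical ball. For a guarantee over all plants and costs, little is lost by inscribing a box as in [1].

The three-vehicle example of [1] has

$$A=\begin{bmatrix}1&0&0\\0&1&0.5\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.1&0\\0&0\\0&0.1\end{bmatrix}.$$

Its steady states are the plane of position errors with zero heading error. Theorem 3 applies to both connected graphs on three vertices. For the linear Euclidean bound, the critical value of $c$ tends to 4 for a chain and to 3 for a triangle as $N\to\infty$.

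On the triangle, both (1) and the choice $p=1$, $c=4$ are safe under arbitrary switching. At nearest-neighbor disagreement $s>0$, the second permits revisions $2\rho/s$ times as large as the first. This factor is never below 1, and it equals 200 at $s=0.01\rho$.

## V. Conclusions

For disturbance-free linear subsystems on a connected undirected graph, a fixed terminal state and a nearest-neighbor compatibility bound can stabilize non-iterative DMPC regardless of the costs. For exponents between 1 and 2, the exact plant-independent constant is determined by the vector chromatic number for balls and by the fractional cut-covering number for boxes. Above that constant, subsystems may switch costs independently, with no dwell time and no consensus. At or below it, two alternating quadratic costs can prevent convergence for a suitable plant. Disturbances and coupled state constraints are not covered.
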